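# Ranking Against a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of Bradley-Terry-Luce (BTL) weights of $n$ objects when only an $\alpha$ fraction of the voters is good and each voter compares at most $m$ pairs. The other voters collude, and they know the weights, the algorithm and every good vote. For $\alpha\le 1/2$, Datar, Rajkumar and Augustine showed that no single output can be accurate. We show that a short list can be, and we determine how accurate. With lists of about $1/\alpha$ weight vectors, which is the least possible, and enough voters, the optimal relative error is $\Theta(\sqrt{\log(1/\alpha)/m})$.

Our main result is a non-adaptive algorithm that comes within a factor $\sqrt{\log(m/\alpha)}$ of this error. It runs in time polynomial in both $n$ and $1/\alpha$, and uses a number of voters linear in $n$. For related problems with small batches, the known polynomial-time methods lose a power of $1/\alpha$. A variant attains the optimal error in polynomial time when $m/\alpha$ is polylogarithmic in $n$. One trusted voter, with the same workload as the others, reduces the list to a single ranking.

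## 1 Introduction

Leaderboards, recommender systems and crowdsourcing platforms build rankings from pairwise votes. In the BTL model each object $i$ has a weight $w_i>0$, and a voter prefers $i$ to $j$ with probability $w_i/(w_i+w_j)$. When all voters behave in this way, Rank-Centrality recovers the weights at the optimal rate [20].

Datar, Rajkumar and Augustine [6] allowed some voters to be *Byzantine*. They gave an algorithm for a good majority, and proved that accurate ranking is impossible without one. On an open platform, however, accounts are cheap and a good majority cannot be guaranteed.

Their impossibility result rests on a symmetry: the adversary can imitate a good population with different weights. This forces about $1/\alpha$ candidate answers. We ask whether the adversary can do much more harm than that. The question is easy if one voter can supply enough comparisons to estimate all the weights. Real voters make few comparisons, so the learner has to join many small fragments, most of which are false.

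### 1.1 Overview of our Results

Let $\tilde\pi$ be the normalized weights, and let $\mathrm{err}(\pi)=\|\pi-\tilde\pi\|_2/\|\tilde\pi\|_2$. In this overview $\alpha\le1/2$, the weights have bounded ratios, and the comparison graph is a near-regular expander with degrees at least $m$. Erdős-Rényi graphs of logarithmic or larger degree are examples.

**Theorem 1 (Informal).** *There is a non-adaptive algorithm that uses $O(n\alpha^{-2}\log^3(m/\alpha))$ voters, runs in time $\mathrm{poly}(n,1/\alpha)$ and returns at most $1.01/\alpha$ vectors. With high probability one of them satisfies*
$$\mathrm{err}(\pi)=O\left(\sqrt{\frac{\log(1/\alpha)\,\log(m/\alpha)}{m}}\right).$$

At any fixed accuracy, $O(\log^2(1/\alpha))$ comparisons per voter therefore suffice, however large $n$ is. The second logarithm is not needed statistically.

**Theorem 2 (Informal).** *Error $O(\sqrt{\log(1/\alpha)/m})$ is attainable with the same list size. If $m/\alpha\le\mathrm{polylog}(n)$, it is attainable in polynomial time with $n\,\mathrm{polylog}(n)$ voters.*

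**Theorem 3 (Informal).** *However many voters there are, lists of size $\mathrm{poly}(1/\alpha)$ have error $\Omega(\min\{1,\sqrt{\log(1/\alpha)/m}\})$. Lists shorter than $\lfloor1/\alpha\rfloor$ cannot guarantee small error.*

With one trusted voter who compares $m$ pairs, the same upper and lower bounds on the error hold for a single output.

### 1.2 Related Works

The closest work is [6], which we discuss in Section 3.5. Suh et al. [23] study adversaries who vote with reversed probabilities, and Agarwal et al. [1] corrupt a minority of the edges. In semi-random models [16, 24] the adversary alters the comparison graph, while the votes remain honest.

Short lists and small trusted samples are the standard responses to a dishonest majority [3]. Steinhardt et al. [22] identify good items with $n$ raters and a workload that grows as $\alpha^{-3}$. They ask whether more raters permit much less work. For Boolean items, Meister and Valiant [19] need only $r=O(\log(1/\alpha))$ ratings per rater, but more than $n^r$ raters.

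For linear regression from batches of size $m$, Das et al. [5] obtain error $\tilde O(1/\sqrt{\alpha m})$. Diakonikolas et al. [8] improve this to $O(k\alpha^{-3/k}/\sqrt m)$ using $(kn)^{O(k)}\mathrm{poly}(1/\alpha)$ batches, so a logarithmic dependence on $1/\alpha$ costs quasi-polynomial time. For Gaussian mean estimation, a power of $1/\alpha$ is unavoidable for efficient statistical query algorithms [7]. These results concern randomly drawn data. We exploit the learner's freedom, granted in [6], to choose who is asked what.

Several of our ingredients have precedents:

- Alternately extending and pruning a list goes back at least to Goldreich and Levin [12].
- Decoding local lists and then joining them is the plan used for direct product codes [9, 10].
- Our merging rule is a variant of Audibert's star algorithm [2], with a prior as in [15] and an offset analysis as in [17].
- Our joining step is a weak regularity argument [11], a tool used for list decoding in [14].
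- Our final pruning is close to the cross-candidate test of [8].
- Our lower bound uses a dominating distribution as in [7]. Its dependence on the list size has the same form as the Gaussian bound of [4].

## 2 Problem Setting

There are $n$ objects with weights $w_i$, and a known bound $b\ge\max_{i,j}w_i/w_j$. The pairs that may be compared form a connected graph $G=([n],E)$ with degrees $d_i$. Let $\xi$ be the second smallest eigenvalue of its normalized Laplacian, and put
$$\Gamma=\frac{b^2}{\xi}\sqrt{\frac{d_{\max}}{d_{\min}}}.$$
For $G(n,p)$ with $p\ge C\log n/n$, we have $\Gamma=O(b^2)$ and $d_{\min}\ge np/2$ with high probability [20].

Of the $K$ voters, an unknown set of at least $\alpha K$ is good. This set is fixed before the learner tosses any coins. The learner knows $\alpha$ and is *passive*: it assigns at most $m$ pairs to each voter before seeing any vote. We assume $1\le m\le d_{\min}$.

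Good voters answer distinct pairs independently according to the BTL model, and repeat their answer if a pair is repeated. One adversary chooses all other votes. It sees the weights, the graph, the algorithm, the whole assignment and all good votes. The learner may toss further coins after the votes are in.

We fix a slack $\eta\in(0,1]$ and write
$$\ell_0=\left\lfloor\frac{1+\eta}{\alpha}\right\rfloor,\qquad L=\log\frac{2}{\alpha\eta},\qquad \Lambda=\log\frac{2m}{\alpha\eta}.$$
Our algorithms return at most $\ell_0$ vectors, and $\ell_0=\lfloor1/\alpha\rfloor$ for small enough $\eta$. Logarithms are natural. The letters $C,C_1,C_2$ denote sufficiently large absolute constants.

## 3 Results for a Byzantine Majority

### 3.1 Scores and Ballots

The *score* of object $i$ is its chance of beating a random neighbor,
$$\mu_i=\frac1{d_i}\sum_{j\sim i}\frac{w_i}{w_i+w_j}.$$
For $S\subseteq[n]$, let $\langle f,g\rangle_S=|S|^{-1}\sum_{i\in S}f_ig_i$, with norm $\|\cdot\|_S$. We omit the subscript when $S=[n]$. It is enough to estimate the scores.

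**Lemma 4.** *From any $g\in\mathbb R^n$ one can compute in polynomial time a vector $\pi$ with $\mathrm{err}(\pi)\le8\Gamma\|g-\mu\|$.*

While estimating $\mu$, we make $n$ a power of two by adding dummy objects with score $0$. This costs a factor of at most $\sqrt2$ in the error on the real objects.

A *ballot on $S$* is drawn as follows. Choose $i_1,\dots,i_m$ independently and uniformly from $S$. Give the occurrences of each object distinct opponents, sampled uniformly without replacement from its neighbors in $G$. Set $Y_s=1$ if the voter prefers $i_s$ to its opponent, and $Y_s=0$ otherwise. For a dummy object nothing is asked and $Y_s=0$. Different voters receive independent ballots. For a voter $v$, define
$$R_v(g)=\frac1m\sum_{s=1}^m(Y_s-g_{i_s})^2,\qquad \|g\|_v^2=\frac1m\sum_{s=1}^m g_{i_s}^2 .$$

**Lemma 5.** *Let $v$ be a good voter with a ballot on $S$, and fix $f,g\in[0,1]^S$. Let $\|\cdot\|_*$ be either $\|\cdot\|_v$ or $\|\cdot\|_S$, and put*
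$$X_v(f,g)=\|f-\mu\|_S^2-\|g-\mu\|_S^2-R_v(f)+R_v(g)-\tfrac1{10}\|f-g\|_*^2 .$$
*Then $\mathbb E\exp(mX_v(f,g)/100)\le1$. In particular, if $\|g-\mu\|_S\le r$ and $\|f-\mu\|_S\ge2r$, then*
$$\mathbb P\big(R_v(f)\le R_v(g)\big)\le e^{-mr^2/50}.\tag{1}$$

Both lemmas are proved in Appendix A.2.

### 3.2 Runoff Ranking

Our first algorithm holds repeated elections among well-separated candidates and discards each loser. Its candidates come from the grid $\mathcal G_S=\{0,\frac1m,\dots,1\}^S$. Let $r_0=\sqrt{300L/m}$.

> **Algorithm 1: Runoff Ranking**
>
> **Procedure** $\mathsf{Runoff}(\mathcal P,r)$, for a pool $\mathcal P\subseteq\mathcal G_S$ and a committee of voters with ballots on $S$:
> 1. Greedily pick points of $\mathcal P$ at mutual $\|\cdot\|_S$-distance more than $3r$. Stop when none can be added or $\ell_0+1$ have been picked.
> 2. If at most $\ell_0$ points were picked, return them.
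> 3. Each committee member $v$ supports a picked point with the least $R_v$. Delete from $\mathcal P$ a picked point with the fewest supporters, and go to step 1.
>
> **Main:** Give every voter a ballot on $[n]$. Run $\mathsf{Runoff}(\mathcal G_{[n]},r_0)$ and apply Lemma 4 to each output.

**Lemma 6.** *Fix $S$ and $r\ge r_0$. Take a uniformly random committee of at least $C(|S|\log(2m)+\log n)/(\alpha\eta)^2$ voters. With probability at least $1-n^{-5}$, the following holds for all Byzantine votes and all pools. If $\mathcal P$ has a point within $r$ of $\mu$, then $\mathsf{Runoff}(\mathcal P,r)$ returns a point within $4r$ of $\mu$.*

The proof is in Appendix A.3. The grid has a point within $1/(2m)\le r_0$ of $\mu$, so Lemmas 4 and 6 give the following.

**Theorem 7.** *Suppose $K\ge Cn\log(2m)/(\alpha\eta)^2$. With probability at least $1-1/n$, Runoff Ranking returns at most $\ell_0$ vectors, one of which has $\mathrm{err}(\pi)=O(\Gamma\sqrt{L/m})$.*

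### 3.3 Fast Runoff Ranking

$\mathsf{Runoff}$ takes time polynomial in the size of its pool, but the full grid is exponentially large. We now construct a small pool.

We build lists for growing sets of objects by merging along binary trees. Pruning with $\mathsf{Runoff}$ would multiply the error bound by four at each level. We use a rule that only *adds* $O(L/m)$ to the squared error. After $O(\Lambda)$ levels the sets are large enough to be joined in one step.

Put $q=\lceil2\alpha^{-1}\log(em)\rceil$ and $D=4qm^2$, and let $T$ be the least power of two with $T\ge(mD^2)^4$. Thus $\log T=O(\Lambda)$.

**The forests.** Every node carries a set of objects. The set of an internal node is the disjoint union of the equally large sets of its two children.

If $n\le T^2$, we use one complete binary tree whose leaves are the objects. Otherwise we use two forests, each with $J=n/T$ complete binary trees of $T$ leaves.

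- The leaves of the first forest are the objects. Its roots partition $[n]$ into $J$ *blocks*.
- Divide the blocks into $T$ classes of equal size. In each tree of the second forest, leaf $t$ is an independent uniform block from class $t$. Denote the root sets by $S_1,\dots,S_J$.

Number the levels of internal nodes $1,\dots,H$, going up the first forest and then the second. We have $H\le\min\{2\log_2T,\log_2n\}$. The number of nodes on each level is a power of two and is at most $n/2$.

Let $K_0=n\lceil C\Lambda^2/(\alpha\eta)^2\rceil$. Each level receives $K_0$ voters, shared equally among its nodes, and each voter gets a ballot on its node's set. A final committee of $K_0$ voters gets ballots on $[n]$. All these voters are chosen uniformly without replacement.

Suppose the children of a node hold ordered lists. For $x=(a,a')$, let $g_x$ be the concatenation of entry $a$ of the first list and entry $a'$ of the second. Define
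$$\omega(x)=\frac1{4(aa')^2},\qquad \mathrm{pen}(x)=\frac{200}m\log\frac1{\omega(x)}.$$
Note that $\sum_x\omega(x)\le1$. Ties below are broken by index order.

> **Algorithm 2: Fast Runoff Ranking**
>
> **Procedure** $\mathsf{Nominate}(v)$:
> 1. Choose $x$ to minimize $R_v(g_x)+\mathrm{pen}(x)$.
> 2. Choose $y$ to minimize $R_v\big(\frac{g_x+g_y}2\big)+\frac1{20}\|g_y-g_x\|_v^2+\frac12\mathrm{pen}(y)$.
> 3. Return $\hat g_v=(g_x+g_y)/2$.
>
> **Procedure** $\mathsf{Stitch}$, given lists $y_{j1},\dots,y_{jq}\in[0,1]^{S_j}$ for $j\le J$. For $t=0,\dots,D-1$:
> 1. For each $(j,a)$, minimize $\|y_{ja}-\sum_{s\le t}c_su_s\|_{S_j}^2+\sum_{s\le t}c_s^2$ over $c\in\mathbb R^t$. Output $f_{ja}=\sum_{s\le t}c_su_s\in\mathbb R^n$.
> 2. Let $\Psi_t(u)=J^{-1}\sum_{j,a}\langle y_{ja}-f_{ja},u\rangle_{S_j}^2$. Find $u_{t+1}\in\{\pm1\}^n$ attaining at least half the maximum of $\Psi_t$ on $\{\pm1\}^n$ (see Appendix A.1).
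>
> **Main:**
> 1. Repeat the following *pass* $\lceil5\log_2n\rceil$ times, using the same votes.
>    - Give each object the list $(0,\frac1m,\dots,1)$.
>    - Going upward, sample $q$ of each node's voters uniformly with replacement. The node's list consists of their nominees, in the order sampled. A leaf of the second forest inherits its block's list.
>    - If $n\le T^2$, add the root list to $\mathcal P$. Otherwise add all outputs of $\mathsf{Stitch}$ on the second forest's root lists.
> 2. Replace each point of $\mathcal P$ by a nearest point of $\mathcal G_{[n]}$.
> 3. Run $\mathsf{Runoff}(\mathcal P,C_2\sqrt{L\Lambda/m})$ with the final committee, and apply Lemma 4 to each output.

**Theorem 8.** *Fast Runoff Ranking needs $(H+1)K_0=O(n\Lambda^3/(\alpha\eta)^2)$ voters and runs in time $\mathrm{poly}(n,1/\alpha,1/\eta)$. With probability at least $1-1/n$ it returns at most $\ell_0$ vectors, one of which satisfies*
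$$\mathrm{err}(\pi)=O\left(\Gamma\sqrt{\frac{L\Lambda}{m}}\right).$$

#### 3.3.1 Analysis

The first lemma shows that a good voter's nominee is nearly as accurate as any concatenation. The errors of the two vectors appear with the same coefficient, which is what keeps the losses additive.

**Lemma 9.** *Fix the children's lists at a node $S$, and an index $z$. For a good voter $v$ at $S$, put*
$$Z_v=\|\hat g_v-\mu\|_S^2-\|g_z-\mu\|_S^2-\mathrm{pen}(z).$$
*Then $\mathbb E\exp(mZ_v/100)\le1$.*

Let $\bar\varepsilon$ be the average, over the nodes $S$ on level $H$, of the least value of $\|y-\mu\|_S^2$ in the list of $S$. When there are two forests, we also need the sampling property
$$\frac1J\sum_{j=1}^J\big|\langle\varphi,1\rangle_{S_j}-\langle\varphi,1\rangle\big|\le\frac1{mD^2}\qquad\text{for all }\varphi\in[-1,1]^n.\tag{2}$$

**Lemma 10.** *Property (2) fails with probability at most $n^{-5}$. Outside this event and a further event of probability at most $2Hn^{-5}$, the following holds for all Byzantine votes: each pass has $\mathbb E\bar\varepsilon\le C_1L\Lambda/m$, where the expectation is over the sampling in that pass.*

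*Proof Sketch.* We follow one good nominee at each node. It appears near position $1/\alpha$, so its expected penalty is $O(L/m)$. The difficulty is that the adversary shapes the lists after seeing the good ballots. However, each entry is determined by four positions in the lists below it, so only $\exp(O(n\Lambda^2/\alpha))$ systems of lists can arise. We average Lemma 9 over a whole level and take a union bound over these systems. Treating a level as a whole avoids paying for the $T$-fold overlap in the second forest. $\square$

**Lemma 11.** *Assume (2). With probability at least $1-n^{-5}$, some output $f$ of $\mathsf{Stitch}$ satisfies $\|f-\mu\|^2\le4\bar\varepsilon+5/m$.*

Appendix A.4 proves these three lemmas and Theorem 8. When $m/\alpha$ is small compared with $n$, many lists can be merged at once, and the factor $\Lambda$ disappears.

**Theorem 12.** *Fix $c>0$ and suppose $m/(\alpha\eta)\le(\log n)^c$. There is a passive polynomial-time algorithm with $n\,\mathrm{polylog}(n)$ voters that returns at most $\ell_0$ vectors. With probability at least $1-1/n$, one of them has $\mathrm{err}(\pi)=O_c(\Gamma\sqrt{L/m})$.*

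The proof is in Appendix A.5.

**Corollary 13.** *Suppose one voter is known to be good and receives a fresh ballot on $[n]$ after the others have voted. Then Theorems 7, 8 and 12 hold with a single output. For any $\zeta\in(0,1)$, the cost is an additional failure probability $\zeta$ and an additional error $O(\Gamma\sqrt{\log(1/\zeta)/m})$.*

*Proof.* Among the final score vectors, keep the one with the least $R_v$ for the trusted voter $v$. Let $r$ be the larger of the guaranteed accuracy of the list and $\sqrt{50\log(2/(\alpha\zeta))/m}$. The list has at most $2/\alpha$ entries. By (1) and a union bound, the chosen vector is within $2r$ of $\mu$ except with probability $\zeta$. $\square$

**Remark.** If the Byzantine votes are independent of the good voters' questions and answers, then $O(n\Lambda^2/\alpha+(\Lambda+\log n)/(\alpha\eta)^2)$ voters give the error of Theorem 8 with probability $3/4$. This is proved at the end of Appendix A.4.

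### 3.4 An Impossibility Result and Optimality

**Theorem 14.** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\le1/2$, $b\ge2$, $K\ge30/\alpha$, $\ell\ge1/\alpha$ and $n\ge200\log\ell+2$, and let $G$ be any graph.*

*(a) Consider a passive algorithm that returns at most $\ell$ vectors. It may also put $m$ adaptive questions to a trusted voter. For some weights and some adversary, with probability at least $1/2$ every output has*
$$\mathrm{err}(\pi)\ge c_0\min\left\{1,\ \frac{\log(1/\alpha)}{\sqrt{m\log\ell}}+\sqrt{\frac{n}{\alpha Km}}\right\}.$$

*(b) Suppose $\lfloor1/\alpha\rfloor$ divides $K$ and there is no trusted voter. For any algorithm that returns $\ell'$ vectors, there is an instance on which it attains error below $c_0$ with probability at most $\ell'/\lfloor1/\alpha\rfloor$.*

*Proof Sketch.* We perturb $\Theta(\log\ell)$ groups of objects. Whichever $m$ pairs a voter receives, the pointwise maximum of all the resulting answer distributions has total mass at most $2/(3\alpha)$. The adversary can then make the law of the votes independent of the perturbation. The full proof is in Appendix A.6. $\square$

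**Remark.** For $\ell=\mathrm{poly}(1/\alpha)$ and bounded $\Gamma$, part (a) matches Theorems 7 and 12 up to a constant, and Theorem 8 up to a factor $O(\sqrt\Lambda)$. It also shows that reaching the optimal error takes $\Omega(n/(\alpha\log(1/\alpha)))$ voters once $m\ge C\log(1/\alpha)$.

### 3.5 Comparison with Datar et al.

The fast algorithm of [6] works on $G(n,p)$ with $p=\Theta(\log n/n)$, and gives each selected voter $\Theta(\log n)$ pairs. With a good majority and $k=\Omega(\log n)$ votes per edge, its error is $O(\max\{\log n/k,\sqrt{\log\log n/\log n}\})$.

Take the same graphs, $m=\Theta(\log n)$, and any constants $\alpha,\eta>0$. Theorem 8 gives error $O(\sqrt{\log\log n/\log n})$ with an average of $O((\log\log n)^3)$ votes per edge. Theorem 12 gives error $O(1/\sqrt{\log n})$. For $\alpha>1/2$ and small $\eta$, both return a single vector. The error in Theorem 8 still tends to zero when $\alpha=\exp(-o(\sqrt{\log n}))$.

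A voter may be selected many times in [6], so their population can be small. We cap each voter's total workload, which by Theorem 14 requires a large population.

## 4 Conclusion and Further Work

A Byzantine majority forces a list of $\lfloor1/\alpha\rfloor$ rankings and an error of order $\sqrt{\log(1/\alpha)/m}$. By choosing the questions, a passive polynomial-time learner can come close to both limits.

Two gaps remain. We do not know whether the factor $\sqrt\Lambda$ in Theorem 8 can be removed for all parameters in polynomial time. Against an adversary who sees the good ballots, the required number of voters lies between $n/\alpha$ and $n/\alpha^2$, up to logarithms. The polynomial $T$ is also very large, and we make no claim that the algorithm is practical.

## A Appendix

### A.1 A Primer on the Tools

We use four standard facts.

**Bounded differences** [13, 18]. Let $\Phi$ be a function of independent variables that changes by at most $c_s$ when variable $s$ changes. Then $\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le e^{\lambda^2\sum_sc_s^2/8}$, and hence $\mathbb P(\Phi-\mathbb E\Phi\ge t)\le e^{-2t^2/\sum_s c_s^2}$.

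**Sampling without replacement** [13, Theorem 4]. The expectation of a convex function of a sample sum is no larger without replacement than with replacement. In particular, among $k$ random voters, fewer than $(1-t)\alpha k$ are good with probability at most $e^{-t^2\alpha k/2}$.

**Quadratic maximization** [21]. Let $\Psi$ be a positive semidefinite quadratic form. Hyperplane rounding of its semidefinite relaxation gives $u\in\{\pm1\}^n$ with $\mathbb E\Psi(u)\ge\frac2\pi\max_{\{\pm1\}^n}\Psi$. One rounding therefore reaches half the maximum with probability at least $1/4$. Taking the best of $O(\log(nD))$ roundings makes all $D$ steps of $\mathsf{Stitch}$ succeed with probability at least $1-n^{-5}$.

**Fano's inequality.** Let $z$ be uniform on a finite set, and suppose each possible output is correct for at most a fraction $p$ of the values of $z$. If the data have mutual information $I$ with $z$, then the output is correct with probability at most $(I+\log2)/\log(1/p)$.

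We treat convex programs as solved exactly. Inverse-polynomial precision affects only the constants in our theorems.

### A.2 Scores and Ballots

**Proof of Lemma 4.** Let $\theta_i^*=\log(w_i/\min_jw_j)\in[0,\log b]$ and $A(\theta)=\sum_{\{i,j\}\in E}\log(e^{\theta_i}+e^{\theta_j})$. Then $\partial_iA(\theta^*)=d_i\mu_i$ and $\sum_id_i\mu_i=|E|$. Write $|x|_d^2=\sum_id_ix_i^2$.

Add a constant to $g$ to obtain $g'$ with $\sum_id_ig'_i=|E|$. This is an orthogonal projection, so $|g'-\mu|_d\le|g-\mu|_d$. Let $\hat\theta$ minimize $A(\theta)-\sum_id_ig'_i\theta_i$ over $[0,\log b]^n$, and output $\pi_i\propto e^{\hat\theta_i}$.

Let $\Delta$ be $\hat\theta-\theta^*$, shifted by a constant so that $\sum_id_i\Delta_i=0$. The logistic function has derivative at least $1/(4b)$ on $[-\log b,\log b]$. Together with the optimality of $\hat\theta$, this gives
$$\frac\xi{8b}|\Delta|_d^2\le\frac1{8b}\sum_{\{i,j\}\in E}(\Delta_i-\Delta_j)^2\le A(\hat\theta)-A(\theta^*)-\nabla A(\theta^*)\cdot(\hat\theta-\theta^*)\le\sum_id_i(g'_i-\mu_i)\Delta_i .$$
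By Cauchy-Schwarz, $\|\Delta\|\le(8\Gamma/b)\|g-\mu\|$.

The map $\theta\mapsto\pi$ ignores constant shifts. On the box, its Jacobian $\mathrm{diag}(\pi)-\pi\pi^\top$ has norm at most $b/n$. Hence $\|\pi-\tilde\pi\|_2\le b\|\Delta\|/\sqrt n$. The lemma follows because $\|\tilde\pi\|_2\ge1/\sqrt n$. $\square$

**Proof of Lemma 5.** We first show that, for every $a\in\mathbb R^S$,
$$\mathbb E\Big[\exp\Big(\sum_sa_{i_s}(Y_s-\mu_{i_s})\Big)\ \Big|\ i_1,\dots,i_m\Big]\le\exp\Big(\frac12\sum_sa_{i_s}^2\Big).\tag{3}$$
Let $p_s$ be the mean of $Y_s$ given the opponents, and let $\sigma^2=\sum_sa_{i_s}^2$.

A pair occurs at most twice, once from each end. Given the opponents, $\sum_sa_{i_s}(Y_s-p_s)$ is thus a combination of independent centered bits whose squared coefficients sum to at most $2\sigma^2$. Its exponential moment is at most $e^{\sigma^2/4}$.

The values $p_s$ belonging to one object $i$ are sampled without replacement from numbers in $[0,1]$ with mean $\mu_i$. Different objects are independent. So $\sum_sa_{i_s}(p_s-\mu_{i_s})$ has exponential moment at most $e^{\sigma^2/8}$. The two bounds give (3).

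Now put $\lambda=1/100$, $u=f-g$ and $\phi=(f-\mu)^2-(g-\mu)^2$, so that $|\phi|\le2|u|$ coordinatewise. Let $t=1$ if $\|\cdot\|_*=\|\cdot\|_v$, and $t=0$ otherwise. Expanding the squares gives
$$mX_v=m\langle\phi,1\rangle_S-\frac{(1-t)m}{10}\|u\|_S^2+\sum_s\Big(-\phi_{i_s}+2u_{i_s}(Y_s-\mu_{i_s})-\frac t{10}u_{i_s}^2\Big).$$
Define $x=-\lambda\phi+(2\lambda^2-t\lambda/10)u^2$. By (3) with $a=2\lambda u$,
$$\mathbb Ee^{\lambda mX_v}\le\Big(e^{\lambda\langle\phi,1\rangle_S-(1-t)\lambda\|u\|_S^2/10}\,\langle e^x,1\rangle_S\Big)^m .$$
Since $|x|\le2.1\lambda|u|\le1$, we have $e^x\le1+x+x^2$. The expression in parentheses is therefore at most $\exp((6.41\lambda^2-\lambda/10)\|u\|_S^2)\le1$.

For (1), take $t=0$ and use $\|f-g\|_S^2\le2\|f-\mu\|_S^2+2\|g-\mu\|_S^2$. If $R_v(f)\le R_v(g)$, then $X_v\ge0.8\|f-\mu\|_S^2-1.2\|g-\mu\|_S^2\ge2r^2$. Markov's inequality finishes the proof. $\square$

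### A.3 Runoff Ranking Analysis

**Proof of Lemma 6.** Let $k$ be the committee size and $\beta=\alpha^2\eta/8$. Fix grid points $f,g$ with $\|g-\mu\|_S\le r$ and $\|f-\mu\|_S\ge2r$. By (1), a good voter has $R_v(f)\le R_v(g)$ with probability at most $p=e^{-6L}\le\beta/e^2$. With $j=\lceil\beta k\rceil$, the probability that at least $\beta k$ good members do so is at most
$$\binom kjp^j\le(ep/\beta)^j\le e^{-\beta k}.$$
There are at most $(2m)^{2|S|}$ such pairs. Also, the committee has at least $(1-\eta/4)\alpha k$ good members, except with probability $e^{-\eta^2\alpha k/32}$. The total failure probability is at most $n^{-5}$.

Assume none of these failures occurs, and let $g\in\mathcal P$ be within $r$ of $\mu$. In any election involving $g$, its $\ell_0\le2/\alpha$ rivals are more than $2r$ from $\mu$. So the number of supporters of $g$ is at least
$$(1-\eta/4)\alpha k-\ell_0\beta k\ \ge\ (1-\eta/2)\alpha k\ \ge\ \frac{\alpha k}{1+\eta}\ >\ \frac k{\ell_0+1}.$$
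The loser has at most $k/(\ell_0+1)$ supporters, so $g$ is never deleted.

Each election shrinks the pool, so the procedure stops. The returned set is maximal, and hence contains a point within $3r$ of $g$. $\square$

### A.4 Fast Runoff Ranking Analysis

**Proof of Lemma 9.** We use the identity
$$R_v\Big(\frac{f+g}2\Big)=\frac{R_v(f)+R_v(g)}2-\frac14\|f-g\|_v^2 .$$
Compare $y$ with $z$ in step 2 of $\mathsf{Nominate}$. Since $g_y-g_x=2(\hat g_v-g_x)$, we get
$$R_v(\hat g_v)+\tfrac15\|\hat g_v-g_x\|_v^2+\tfrac12\mathrm{pen}(y)\le\tfrac12R_v(g_x)+\tfrac12R_v(g_z)-\tfrac15\|g_x-g_z\|_v^2+\tfrac12\mathrm{pen}(z).$$
Step 1 gives $R_v(g_x)\le R_v(g_z)+\mathrm{pen}(z)-\mathrm{pen}(x)$. Moreover, $\|\hat g_v-g_x\|_v^2+\|g_x-g_z\|_v^2\ge\frac12\|\hat g_v-g_z\|_v^2$. Hence
$$R_v(\hat g_v)-R_v(g_z)+\tfrac1{10}\|\hat g_v-g_z\|_v^2\le\mathrm{pen}(z)-\tfrac12\big(\mathrm{pen}(x)+\mathrm{pen}(y)\big).$$
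With $\|\cdot\|_*=\|\cdot\|_v$, this says that $Z_v\le X_v(\hat g_v,g_z)-\frac12(\mathrm{pen}(x)+\mathrm{pen}(y))$. Consequently
$$e^{mZ_v/100}\le\sum_{x',y'}\omega(x')\omega(y')\exp\Big(\frac m{100}X_v\Big(\frac{g_{x'}+g_{y'}}2,g_z\Big)\Big).$$
By Lemma 5, the right side has expectation at most $1$. $\square$

**Proof of Lemma 10.** Let level $h$ have $J_h$ nodes, each with $K_h=K_0/J_h$ voters.

*Step 1: the sampling property.* The left side of (2) is a convex function of the $J$ block averages of $\varphi$. It therefore suffices to consider the $2^J$ functions that equal $+1$ or $-1$ on each block.

Fix such a function and signs $s_1,\dots,s_J$. The sum $\sum_js_j(\langle\varphi,1\rangle_{S_j}-\langle\varphi,1\rangle)$ has mean zero. It depends on $JT=n$ independent leaves, and each leaf changes it by at most $2/T$. So it exceeds $JT^{-1/4}$ with probability at most $e^{-n/(2\sqrt T)}$.

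We have $T^{-1/4}\le1/(mD^2)$ and $n>T^2\ge2^{48}$. Thus (2) fails with probability at most
$$4^{n/T}e^{-n/(2\sqrt T)}\le e^{-n^{3/4}/4}\le n^{-5}.$$
From now on, fix the forests and assume (2) if there are two.

*Step 2: most nodes have enough good voters.* Call a node on level $h$ *served* if it has at least $k_h=\lceil\alpha K_h/2\rceil$ good voters. Let $j=\lceil J_h/m\rceil$. Any given $j$ nodes are all unserved with probability at most $e^{-\alpha jK_h/8}$, and there are at most $(em)^j$ choices of these nodes.

By the choice of $K_0$, we have $\alpha K_h/16\ge\log(em)$. So $j$ or more nodes are unserved with probability at most
$$e^{-\alpha jK_h/16}\le e^{-\alpha K_0/(16m)}\le e^{-5(n/m)\log(em)}\le n^{-5}.$$
The last step uses $m\le n$. We may thus assume that on each level at most a $1/m$ fraction of the nodes is unserved.

Fix the allocation of voters to nodes. At each served node, *designate* exactly $k_h$ good voters, without looking at the ballots.

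*Step 3: a bound for all possible lists.* At each single object, mark a grid value nearest to its score. A *configuration* gives every internal node an ordered list of $q$ vectors and one marked position. Each vector must have the form $(g_x+g_y)/2$ in terms of the children's lists. Leaves of the second forest inherit lists and marks from their blocks.

Let $M=\max\{q,m+1\}$. There are fewer than $2n$ internal nodes, so the number of configurations is at most
$$M^{2n(4q+1)}=\exp(O(n\Lambda^2/\alpha)).$$
The set of configurations does not depend on the ballots.

Fix a configuration and a level $h$. For each designated voter $v$ on this level, define $Z_v$ as in Lemma 9, where $z$ is the pair of marked positions of the children. These variables are independent. By Lemma 9, their sum exceeds $50\alpha K_0/m$ with probability at most $e^{-\alpha K_0/2}$.

Let $\bar Z_S$ be their average at a served node $S$. Take a union bound over configurations, and use $J_hk_h\ge\alpha K_0/2$. Except with probability $n^{-5}$ per level, every configuration satisfies
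$$\frac1{J_h}\sum_{S\text{ served on level }h}\bar Z_S\le\frac{100}m.\tag{4}$$

*Step 4: following the marks.* Assume (4) on all levels, and fix all votes. The only remaining randomness is the sampling in one pass.

At each internal node, mark the position of the first designated voter sampled, or position $1$ if there is none. The lists and marks form a configuration, so (4) applies to them. Let $\varepsilon(S)\in[0,1]$ be the squared $\|\cdot\|_S$-error of the marked entry at $S$.

Condition on everything below level $h$. A served node samples a designated voter with probability
$$p_h=1-(1-k_h/K_h)^q\ge1-e^{-\alpha q/2}\ge1-1/m.$$
Given that it does, the first such voter is uniform among the designated ones. If $S$ has children $S',S''$, whose marks form the pair $z_S$, then
$$\mathbb E\,\varepsilon(S)\le\frac{\varepsilon(S')+\varepsilon(S'')}2+\mathrm{pen}(z_S)+p_h\bar Z_S+\frac1m .$$
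The value $p_h$ is the same at all served nodes of the level. Average over the level, apply (4), and bound $\varepsilon$ by $1$ at unserved nodes. In expectation, the average of $\varepsilon$ on level $h$ exceeds its average over the children by at most $102/m$ plus the average penalty.

On level $1$ the children's marks are at most $m+1$, so the penalty is $O(\Lambda/m)$. The mark at an internal node is at most a geometric variable with mean at most $2/\alpha$. By Jensen's inequality its expected logarithm is at most $L$. So the expected penalty on every later level is $O(L/m)$.

It remains to pass from the first forest to the second. Apply (2) to the function equal to $\varepsilon(B)$ on each block $B$. It shows that the average of $\varepsilon$ over the leaves of the second forest exceeds its average over the blocks by at most $1/m$.

Single objects have $\varepsilon\le1/(4m^2)$. Summing over the levels gives $\mathbb E\bar\varepsilon=O((\Lambda+HL)/m)=O(L\Lambda/m)$. $\square$

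**Proof of Lemma 11.** Assume that all $D$ maximization steps succeed. Let $V_{ja}$ be the minimum value in step 1 of $\mathsf{Stitch}$ at time $t$, and let $\rho_{ja}=y_{ja}-f_{ja}$ on $S_j$. The choice $c=0$ shows that $V_{ja}\le1$, so every optimal coefficient has $|c_s|\le1$.

At time $t+1$, keep the old coefficients and give $u_{t+1}$ the coefficient $\frac12\langle\rho_{ja},u_{t+1}\rangle_{S_j}$. Since $\|u_{t+1}\|_{S_j}=1$, this lowers the objective by $\frac12\langle\rho_{ja},u_{t+1}\rangle_{S_j}^2$.

The form $\Psi_t$ is convex, so its maximum on $\{\pm1\}^n$ is at least $\Psi_t(\mu)$. Hence $J^{-1}\sum_{j,a}V_{ja}$ falls by at least $\Psi_t(\mu)/4$. This quantity is at most $q$ initially and is never negative. Therefore some $t<D$ has
$$\Psi_t(\mu)\le\frac{4q}D=\frac1{m^2}.\tag{5}$$

Fix this $t$. For each $j$, take the list entry closest to $\mu$ and drop the index $a$. Write $\varepsilon_j=\|y_j-\mu\|_{S_j}^2$. The first-order conditions are $c_s=\langle\rho_j,u_s\rangle_{S_j}$, so
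$$V_j=\|\rho_j\|_{S_j}^2+\sum_sc_s^2=\langle\rho_j,y_j\rangle_{S_j}\le|\langle\rho_j,\mu\rangle_{S_j}|+\sqrt{V_j\varepsilon_j}.$$
It follows that $V_j\le\varepsilon_j+2|\langle\rho_j,\mu\rangle_{S_j}|$, and thus
$$\|f_j-\mu\|_{S_j}^2\le2V_j+2\varepsilon_j\le4\varepsilon_j+4|\langle\rho_j,\mu\rangle_{S_j}|.$$
By (5) and Cauchy-Schwarz, the right side has average at most $4\bar\varepsilon+4/m$ over $j$.

Each $f_j-\mu$ is a combination of the same vectors $\mu,u_1,\dots,u_t$, with coefficients in $[-1,1]$. Therefore
$$\|f_j-\mu\|^2\le\|f_j-\mu\|_{S_j}^2+\sum_{g,g'}\big|\langle g,g'\rangle_{S_j}-\langle g,g'\rangle\big|,$$
where the sum runs over the at most $D^2$ ordered pairs of these vectors. Apply (2) to each coordinatewise product $gg'$. The sum then has average at most $1/m$ over $j$. Hence some $j$ has $\|f_j-\mu\|^2\le4\bar\varepsilon+5/m$. $\square$

**Proof of Theorem 8.** Assume the conclusions of Lemma 10. Given the votes, the passes are independent. By Markov's inequality, each has $\bar\varepsilon\le2C_1L\Lambda/m$ with probability at least $1/2$. So some pass does, except with probability $n^{-5}$.

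If $n>T^2$, apply Lemma 11 to the first such pass. In both cases $\mathcal P$ contains a point within $O(\sqrt{L\Lambda/m})$ of $\mu$. Clipping to $[0,1]$ cannot increase this distance, and rounding to the grid adds at most $1/(2m)$.

Lemma 6 holds for all pools at once, so it applies to $\mathcal P$. Lemma 4 then gives the error bound. The total failure probability is at most $(2H+4)n^{-5}\le1/n$.

There are $O(n)$ nodes, each nomination examines at most $M^2$ concatenations twice, and $|\mathcal P|=O(nqD\log n)$. Since $m\le n$, the running time is polynomial in $n$, $1/\alpha$ and $1/\eta$. $\square$

**Proof of the remark in Section 3.3.** Use one pass and $n\lceil C\log(em)/\alpha\rceil$ voters per level, which is enough for Step 2. Given the forests and the allocation, the lists and marks below level $h$ are now independent of the good ballots on level $h$. Lemma 9 and Jensen's inequality give $\mathbb EZ_v\le0$, and this replaces (4) in Step 4. By Markov's inequality, $\bar\varepsilon=O(L\Lambda/m)$ except with probability $1/100$.

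The final pool has at most $nqD$ points and is independent of the final committee's good ballots. The union bound in Lemma 6 can thus be restricted to pairs from this pool. A committee of $O((\Lambda+\log n)/(\alpha\eta)^2)$ voters suffices. The total failure probability is at most $1/100+(H+3)n^{-5}\le1/4$. $\square$

### A.5 Optimal Error in Polynomial Time

**Proof of Theorem 12.** Use the same forests. Under the hypothesis, $T$ and $M=\max\{q,m+1\}$ are polylogarithmic in $n$. Put $s=\lceil\frac12\log_2\log_2n\rceil$. In each forest, retain every $s$-th level and the top level. This leaves $O_c(1)$ levels.

Give each retained node its own random committee of $\lceil C(T^2\log(2m)+\log n)/(\alpha\eta)^2\rceil$ voters, with ballots on its set. Keep the final committee as before. In total this uses $n\,\mathrm{polylog}(n)$ voters.

A node on the $t$-th retained level has at most $2^s$ nearest descendants that are retained nodes or leaves. Its pool consists of all concatenations of one entry from each of their lists. Its own list is the output of $\mathsf{Runoff}$ with radius $4^{t-1}r_0$. Since $\ell_0\le q$, the pool has size at most $M^{2^s}=n^{o(1)}$.

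Every node's set has at most $T^2$ objects, so Lemma 6 applies. Except with probability $2n\cdot n^{-5}$, its conclusion holds at all retained nodes. By induction, every list on the $t$-th retained level has an entry within $4^tr_0$ of $\mu$. Hence $\bar\varepsilon=O_c(L/m)$.

If $n\le T^2$, apply Lemma 4 to the root list. Otherwise, pad the root lists to length $q$, apply $\mathsf{Stitch}$, round to the grid, and run $\mathsf{Runoff}$ with the final committee and radius $O_c(r_0)$. Property (2) and Lemmas 11, 6 and 4 give the error bound. The failure probability is at most $(2n+3)n^{-5}\le1/n$. $\square$

### A.6 Impossibility Result Proof

**The weights.** Let $N$ be an integer with $100\log\ell\le N\le n/2$, and let $0<\delta\le\log2$. Choose $N$ disjoint groups of $\lfloor n/(2N)\rfloor\ge n/(4N)$ objects each. For $z\in\{0,1\}^N$, give the objects of group $t$ weight $e^{\delta z_t}$. Give the other objects, at least $n/2$ of them, weight $1$. The normalized vector $\pi^z$ has entries in $[1/(2n),2/n]$.

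Suppose $z$ and $z'$ differ in at least $N/4$ places. The value $\log(\pi_i^z/\pi_i^{z'})$ is some constant $s$ on the ungrouped objects, and is $s\pm\delta$ on the groups where the strings differ. So it has absolute value at least $\delta/2$ on at least $n/16$ objects. This gives $\|\pi^z-\pi^{z'}\|_2\ge\delta/(16\sqrt n)$.

Both vectors have norm at most $2/\sqrt n$. Hence no output has error below $\delta/64$ for both $z$ and $z'$. A Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of all strings. A list of $\ell$ vectors therefore has error below $\delta/64$ for at most a fraction $\ell e^{-N/8}\le e^{-0.115N}$ of them.

**Proof of (a).** Draw $z$ uniformly. Make each voter *truthful* independently with probability $\tau=3\alpha/2$, and let truthful voters follow $\pi^z$. Below we specify the other voters so that the data carry information $I\le N/50$ about $z$. Since $\log2\le N/100$, Fano's inequality then bounds the probability of error below $\delta/64$ by $0.03/0.115<0.27$.

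Fewer than $\alpha K$ voters are truthful with probability at most $e^{-\alpha K/12}<0.09$. In that event, make every voter good instead. This gives a mixture of legal instances on which the success probability is below $1/2$, so the same holds for one of them. It remains to give two constructions, one for each term of the bound.

*First term.* Put $N=\lceil100\log\ell\rceil$, $L'=\log(1/\tau)$ and $\delta=\min\{\log2,L'/\sqrt{mN}\}$. Note that $0.4\log(1/\alpha)\le L'\le N/100$.

Fix one voter's distinct pairs, and let $P_z$ be the law of truthful answers. Under $P_0$ the answers are fair coins. Let $W_t$ be the number of wins of group $t$, minus its mean under $P_0$. The log-partition function is convex, so for every answer vector $y$,
$$\frac{P_z(y)}{P_0(y)}\le\exp\Big(\delta\sum_tz_tW_t(y)\Big)\le e^{\delta\Phi(y)},\qquad\text{where }\Phi=\sum_t\max\{W_t,0\}.$$

Let $m_t$ count the pairs with exactly one end in group $t$. Then $\sum_tm_t\le2m$, and
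$$\mathbb E_0\Phi=\tfrac12\sum_t\mathbb E_0|W_t|\le\tfrac14\sum_t\sqrt{m_t}\le\tfrac14\sqrt{2mN}.$$
Changing one answer raises at most one $W_t$ by $1$ and lowers at most one by $1$. It thus changes $\Phi$ by at most $1$. By bounded differences,
$$\sum_y\max_zP_z(y)\le\exp\Big(\frac{\delta\sqrt{2mN}}4+\frac{\delta^2m}8\Big)\le e^{L'}=\frac1\tau .$$

Let $Q$ be the distribution proportional to $\max_zP_z$. Then $Q\ge\tau P_z$ for every $z$. If this voter is not truthful, let it answer according to $(Q-\tau P_z)/(1-\tau)$. Its answers then have law $Q$ whatever $z$ is, independently of the other voters. So the crowd reveals nothing about $z$.

Each new answer of the trusted voter has KL divergence at most $\delta^2/8$ from a fair coin. By the chain rule, $I\le m\delta^2/8\le N/50$.

*Second term.* Put $N=\lfloor n/2\rfloor$ and $\delta=\min\{\log2,\sqrt{N/(10\alpha Km)}\}$. Voters who are not truthful toss fair coins. Compare the law of all answers with that of fair coins. Convexity of KL divergence, the chain rule and $\alpha K\ge30$ give
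$$I\le\frac{(\tau K+1)m\delta^2}8\le\frac N{50}.$$

Using the construction with the larger $\delta$ proves (a). $\square$

**Proof of (b).** This extends the symmetry argument of [6]. Take $N=\lfloor n/2\rfloor$ and $\delta=\log2$. Since $e^{N/8}\ge1/\alpha$, we can greedily choose $\lfloor1/\alpha\rfloor$ strings at mutual Hamming distance at least $N/4$.

Divide the voters into $\lfloor1/\alpha\rfloor$ equal parties, and let each party follow the weights of its own string. Every party has at least $\alpha K$ members, so any one of them may be the good set. The law of the votes is the same in all these instances.

One output vector has error below $\delta/64$ in at most one instance. The success probabilities of the instances therefore sum to at most $\ell'$, and one of them is at most $\ell'/\lfloor1/\alpha\rfloor$. $\square$
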